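# Keeping the Right Models: A Short Correctness Proof for Agent Interrogation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that the Agent Interrogation Algorithm of Verma, Marpally, and Srivastava always terminates and returns only models functionally equivalent to the agent's. The proof consists of two elementary lemmas and one loop invariant, and uses nothing about the planning problems that generate the queries. It covers relational models with negative preconditions, plans of any length, every refinement order, and every set of sampled states. The published algorithm needs a repair: read literally, it returns a wrong model in a domain with one action and one proposition. We amend its recovery branch and prove the full conclusion for the amended algorithm.

## 1 Introduction

A person who relies on a black-box AI system needs to know when its actions can be executed and what they do. Suppose that a warehouse operator obtains this information from a program that questions a loading robot and returns several candidate descriptions. It is not enough that one candidate is right. The operator may act on any of them, so all of them must predict the robot's behavior.

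Verma, Marpally, and Srivastava (2021), henceforth VMS, introduced the Agent Interrogation Algorithm (AIA) for this task. It extends partial STRIPS models one component at a time and uses queries to eliminate competing extensions. Their main result, Theorem 3, states that AIA always terminates and that each returned model is functionally equivalent to the agent's. Their argument uses two further theorems and five lemmas. These analyze a reduction to planning, an auxiliary predicate, and the last two steps of distinguishing plans.

This paper shows that none of that analysis is needed. Each extension is compared with the true one, and the true one never loses a comparison. So if every comparison has a loser, all wrong extensions are eliminated. If some comparison has no loser, AIA enters its recovery routine, which determines at least one component directly.

One qualification is unavoidable. The statement is false for the algorithm exactly as printed (Example 1), so any proof must change something. We retain the query generator, the pairwise pruning rule, and the refinement step. We amend the recovery routine and the test that calls it, and we specify how partial models answer queries. Sec. 3 contains these details and the complete proof. Sec. 4 justifies each change with a counterexample and is not used in the proof.

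## 2 Related Work

Several researchers have proved guarantees for learning action models from observations. Stern and Juba (2017) infer safe models from successful transitions. Juba, Le, and Stern (2021) extend this to lifted actions, using injective bindings and an invariant that compares the learnt model with the true one. Aineto and Scala (2024) characterize all models consistent with given demonstrations, and Lamanna et al. (2021) learn online by planning to reach informative states. In contrast, the result studied here concerns pairwise elimination among partial models.

The closest work after VMS is that of Nayyar, Verma, and Srivastava (2022). They treat unassigned modes as unknown, tabulate the transitions allowed by each combination of precondition and effect, and form one-step queries by altering one predicate in a state where an action is applicable. We use all three ideas. Their theorem establishes consistency with the observations and queries seen, whereas we need agreement on all queries. Verma and Srivastava (2021) use the correctness of AIA as a premise in analyzing its causal properties.

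The techniques in our two lemmas are standard. Tracking a set of known literals follows the three-valued approximation of Son and Baral (2001). Testing one variable at a time from a positive example is a basic method of learning with queries (Valiant 1984; Angluin 1988). Our contribution is the repair of AIA and a proof that is independent of its query generator. No result from these works is assumed.

## 3 The Agent-Interrogation Task

**Components of agent models.** There are finitely many parameterized actions. Each action $a$ has a finite set $\mathbb P^*_a$ of predicates instantiated with its parameters. A *pal tuple* is a triple $\gamma=\langle p,a,l\rangle$ with $p\in\mathbb P^*_a$ and $l\in\{\mathit{pre},\mathit{eff}\}$. Let $\Gamma$ be the set of pal tuples.

A *model* is a partial map from $\Gamma$ to the *modes* $\{+,-,\emptyset\}$. The mode says whether $p$ occurs positively, negatively, or not at all at location $l$ of $a$. We write $\gamma^m$ for the assignment of $m$ to $\gamma$ and treat models as sets of assignments. A model is *concrete* if it is total, and *abstract* otherwise.

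An effect is *redundant* if the model has the same literal in the precondition of the same action. The *reduced form* $\widehat M$ of $M$ changes the mode of each redundant effect to $\emptyset$. The model class of VMS (their footnote 1) excludes redundant effects. Accordingly, the agent's true model $T$ is concrete and reduced, and every model is executed in its reduced form.

A *state* contains exactly one of the literals $q,\neg q$ for each ground atom $q$. A ground action is executable if its precondition literals belong to the state. Executing it applies its negative effects and then its positive effects.

A grounding of $a$ is *injective* if it sends distinct members of $\mathbb P^*_a$ to distinct atoms. We take the environment to have enough objects that each action has such a grounding. Some such condition is needed to identify a relational model at all: with one object, no query separates the preconditions $p(?x)$ and $p(?y)$. Queries may also use non-injective groundings.

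**Form of agent queries.** A *plan outcome query* consists of any state $s$ and a sequence $\pi$ of ground actions. The response is the length of the longest executable prefix of $\pi$ from $s$, together with the state that this prefix reaches.

**Definition 1.** Two concrete models are *functionally equivalent* if they give the same response to every plan outcome query.

VMS also use this term for models that are merely not prunable. Definition 1 implies that property.

**Model abstraction.** An abstract model answers a query by maintaining a set $K$ of known literals, initially $s$. It stops at an action if $K$ contains the negation of one of that action's specified precondition literals. Otherwise it applies the specified effects. It then forgets the value of every atom that is an instance, under the action's grounding, of one of the action's unspecified effect tuples. Its response is the number of steps taken and the final set $K$. For concrete models this is ordinary execution.

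### 3.1 Solving the Interrogation Task

Algorithm 1 maintains a set of models defined on the *resolved* pal tuples. The remaining tuples are *pending*. For a model $M$ and the current tuple $\gamma$, write $M_i=M\cup\{\gamma^i\}$.

**Algorithm 1: AIA with the amended recovery branch**

*Input:* the agent, an ordering of $\Gamma$, and a finite set $\mathbb S$ of states.

```text
 1  poss_models ← {empty model}; all pal tuples are pending
 2  while some pal tuple is pending:
 3      γ ← first pending tuple; pruned ← {}
 4      for each M in poss_models and each pair {i,j} of modes:
 5          Q ← generate_query(M, i, j, γ, S)
 6          pruned ← pruned ∪ filter_models(Q, M_i, M_j)
 7      if some pair is undecided:
 8          update_pal_ordering()
 9      else:
10          poss_models ← {M_i : M in poss_models, i a mode} \ pruned
11          mark γ as resolved
12  return poss_models
```

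**Definition 2.** A pair $M_i,M_j$ is *undecided* if $\widehat{M_i}\ne\widehat{M_j}$ and its call in line 6 prunes neither model.

Pairs with the same reduced form are exempt, so equivalent models can survive together, as in VMS. Line 7 follows their proof of Theorem 3, which invokes recovery when a query does not prune. Their pseudocode invokes it only when the whole iteration prunes nothing.

### 3.2 Query Generation

The proof requires only that `generate_query` terminate. In particular, it may be Algorithm 2 of VMS, which calls a planner on one finite problem for each state in $\mathbb S$ until a plan is found. If no query is found, line 6 prunes nothing.

### 3.3 Filtering Possible Models

We use the rule in Definitions 4 and 5 of VMS. A model is *consistent* on a query if both it and the agent finish the plan and its final set $K$ is contained in the agent's final state. If exactly one of $M_i,M_j$ is consistent, `filter_models` prunes the other. Otherwise it prunes nothing.

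**Lemma 1.** *A model $M$ with $\widehat M\subseteq T$ is never pruned.*

*Proof.* Pruning requires the agent to finish the plan, so suppose it does. We show by induction on the steps that $M$ also finishes, with $K$ always contained in the agent's current state $s$. Initially $K=s$.

The specified precondition literals of the next action belong to $T$, so they hold in $s$. Hence $K$ contains none of their negations, and $M$ takes the step. If an atom is not forgotten in this step, all the action's effect tuples that ground to it have the same modes in $\widehat M$ and $T$. The two executions therefore either give it the same value or both leave it alone. This preserves $K\subseteq s$, so $M$ is consistent. ∎

### 3.4 Updating PAL Ordering

The routine `update_pal_ordering` selects a nonempty set $X$ of pending tuples of one action $b$:

- **(U1)** If the agent failed on the query of an undecided pair, at an action that has pending precondition tuples, let $X$ consist of those tuples.
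- **(U2)** Otherwise, let $X=\{\gamma\}$.

It determines the modes of $X$, adds them to every model in `poss_models`, and marks $X$ as resolved. Rule (U1) is the task that VMS assign to this routine. Rule (U2) covers the case their argument omits, in which there is no failed precondition left to learn.

The modes are determined by the following *flip test*, which replaces the test printed in VMS.

First find a state $s$ where the agent can execute an injective grounding of $b$. Try the states in $\mathbb S$. If none works, fix an injective grounding and try all truth assignments to its atoms, setting other atoms to false.

For $p\in\mathbb P^*_b$ with ground instance $q$, let $s^+$ and $s^-$ be $s$ with $q$ set to true and to false, respectively. Ask the agent to execute this ground action from each of them.

- The precondition mode of $p$ is $+$ if the run from $s^-$ fails, $-$ if the run from $s^+$ fails, and $\emptyset$ otherwise.
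- The effect mode of $p$ is $+$ if a run changes $q$ from false to true, $-$ if a run changes it from true to false, and $\emptyset$ otherwise.

**Lemma 2.** *The flip test terminates and returns the modes of $T$.*

*Proof.* Under an injective grounding, the precondition consists of literals on distinct atoms. It is therefore satisfiable, and the search finds $s$. Both $s^+$ and $s^-$ satisfy all precondition literals on atoms other than $q$. So a run fails exactly when its value of $q$ violates the precondition on $p$, which proves the first rule.

By injectivity, only $\langle p,b,\mathit{eff}\rangle$ can change $q$. If its mode is $\emptyset$, neither run changes $q$. If its mode is $+$, the precondition mode is not $+$, because $T$ is reduced. The run from $s^-$ then succeeds and makes $q$ true, and no run changes $q$ to false. Mode $-$ is symmetric. ∎

### 3.5 Correctness of the Agent Interrogation Algorithm

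**Theorem 1.** *For every agent model $T$, pal ordering, set $\mathbb S$, and terminating query generator, Algorithm 1 halts within $|\Gamma|$ iterations of its main loop. The returned set contains $T$, and each of its members is functionally equivalent to $T$.*

*Proof.* Let $R$ be the set of resolved tuples and $T|_R$ the restriction of $T$ to $R$. We prove the invariant

$$
T|_R\in\mathit{poss\_models},\qquad \widehat M=T|_R\quad\text{for all }M\in\mathit{poss\_models}. \tag{$*$}
$$

It holds initially. Note that if $\widehat M=T|_R$ and $X$ is a set of pending tuples, then $M\cup T|_X$ reduces to $T|_{R\cup X}$. Indeed, these two models differ only in the redundant effects of $M$, which remain redundant, and $T$ has no redundant effects.

Suppose an iteration executes line 8. By Lemma 2, it replaces each $M$ by $M\cup T|_X$, so $(*)$ is preserved.

Otherwise no pair is undecided. Let $t=T(\gamma)$ and $M\in\mathit{poss\_models}$. The extension $M_t$ reduces to $T|_{R\cup\{\gamma\}}$, so it survives by Lemma 1. If $M_j$ has a different reduced form, the call on $M_t,M_j$ prunes one of them, necessarily $M_j$. Again $(*)$ is preserved.

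Every iteration is finite and enlarges $R$, so $R=\Gamma$ after at most $|\Gamma|$ iterations. By $(*)$, the output contains $T$, and each returned model reduces to $T$ and hence answers every query as $T$ does. ∎

## 4 Evaluation of the Amendments

This section explains why the changes were made. The examples concern the published description of AIA, and we make no claim about its implementation. States are compared as sets of literals, as in the appendix of VMS.

**Example 1 (the printed algorithm can return a wrong model).** Take one proposition $p$ and one action $a$ with no precondition and no effect. Let $\mathbb S=\{\{p\}\}$, and refine the precondition before the effect.

Every generated query starts in $\{p\}$, and the agent finishes it in $\{p\}$. Mode $-$ is pruned in both iterations and no query fails, so the printed algorithm never calls its recovery routine. The model with precondition $p$ and no effect is consistent on all these queries, as is its restriction to the precondition tuple. It is therefore returned.

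From $\{\neg p\}$, however, the agent can execute $a$ and this model cannot. The two are inequivalent, and are even prunable in the sense of VMS.

**Example 2 (more sampled states do not suffice).** Now give $a$ the precondition $p$, and let $\mathbb S$ contain both states. In each iteration, a query from $\{p\}$ prunes mode $-$, so the printed test for an empty pruned set never fires. The model with no precondition and no effect is consistent whenever the agent finishes a plan, so it is wrongly returned. This is why line 7 examines each pair.

**Example 3 (the printed recovery test is unsound).** That test adds a predicate from a successful state to the failed state, and records a negative precondition if the action still fails. Let the true precondition be $p\land q$, with both atoms false in the failed state. After $p$ is added the action still fails, so the test wrongly records $\neg p$. The flip test starts from the successful state, where a failure has only one possible cause.

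**Example 4 (unspecified effects cannot be treated as absent).** Let $b$ delete $p$, let $a$ do nothing, and run $\langle b,a\rangle$ from $\{p\}$. Suppose that the effect of $b$ is pending and is treated as absent. The true mode $\emptyset$ for the effect of $a$ then predicts $p$, while the wrong mode $-$ predicts the observed $\neg p$. The true mode would be pruned.

**Dispensing with (U2).** Example 1 can also be repaired by letting the generator choose initial states outside $\mathbb S$. Recovery then learns only preconditions of failed actions, and all effects are learnt by pairwise pruning, as VMS intended. Call a query *direct* for $M_i,M_j$ if the two respond differently and its plan is a single injective grounding of the action of $\gamma$. Appendix A proves the following.

**Proposition 1.** *In any run of Algorithm 1, each pair with different reduced forms has a direct query. If the generator returns a direct query for every such pair, (U2) is never used.*

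**Cost of recovery.** The exhaustive search in the flip test is unused when $\mathbb S$ contains a suitable state for each action. Without such states, exponential search is unavoidable, by the usual adversary argument for singletons (Angluin 1988). For a single action whose precondition fixes all $n$ propositions, a query that fails at its first step excludes only one of $2^n$ candidates. Like Theorem 3 of VMS, Theorem 1 asserts no bound on the number of queries.

## 5 Conclusion

We proved that AIA, with its recovery branch repaired, terminates, retains the agent's model, and returns only models equivalent to it. The proof shows that the choice of queries affects cost but not correctness. The planner can therefore be replaced by any terminating heuristic without a new proof.

## References

Aineto, D.; and Scala, E. 2024. Action Model Learning with Guarantees. In *Proc. KR*. arXiv:2404.09631.

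Angluin, D. 1988. Queries and Concept Learning. *Machine Learning* 2(4): 319–342.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *Proc. KR*. arXiv:2107.04169.

Lamanna, L.; Saetti, A.; Serafini, L.; Gerevini, A.; and Traverso, P. 2021. Online Learning of Action Models for PDDL Planning. In *Proc. IJCAI*, 4112–4118.

Nayyar, R. K.; Verma, P.; and Srivastava, S. 2022. Differential Assessment of Black-Box AI Agents. In *Proc. AAAI*. arXiv:2203.13236.

Son, T. C.; and Baral, C. 2001. Formalizing Sensing Actions: A Transition Function Based Approach. *Artificial Intelligence* 125: 19–91.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *Proc. IJCAI*. arXiv:1705.08961.

Valiant, L. G. 1984. A Theory of the Learnable. *Communications of the ACM* 27(11): 1134–1142.

Verma, P.; Marpally, S. R.; and Srivastava, S. 2021. Asking the Right Questions: Learning Interpretable Action Models Through Query Answering. In *Proc. AAAI*. arXiv:1912.12613.

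Verma, P.; and Srivastava, S. 2021. Learning Causal Models of Autonomous Agents using Interventions. arXiv:2108.09586.

## A Proof of Proposition 1

Let $\gamma=\langle p,a,l\rangle$. For an injective grounding of $a$, let $q$ be the instance of $p$. Redundant effects make no difference to a one-step query with such a grounding.

*Existence.* Fix an injective grounding, and set the atoms other than $q$ to satisfy $M$'s precondition for $a$. It remains to choose the value of $q$.

If $l=\mathit{pre}$, any two modes disagree on whether some value of $q$ is allowed. Choose that value.

If $l=\mathit{eff}$, modes $+$ and $-$ give different results from any value of $q$ that $M$ allows. Modes $+$ and $\emptyset$ give different results when $q$ starts false. The model $M$ allows this value, since otherwise the effect $+$ would be redundant and the two reduced forms would coincide. Modes $-$ and $\emptyset$ are symmetric.

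*Rule (U2) is unused.* Suppose first that the agent finishes a direct query for $M_i,M_j$. By $(*)$ and the proof of Lemma 1, the true extension $M_t$ is consistent.

If $l=\mathit{pre}$, all extensions that take the step respond alike. Hence one of $M_i,M_j$ stops and the other responds as $M_t$ does. If $l=\mathit{eff}$, all three extensions take the step, and their responses differ only in the known value of $q$. Hence one of $M_i,M_j$ responds as $M_t$ does and the other contradicts the agent on $q$. In both cases exactly one is consistent, and the other is pruned.

An undecided pair therefore has a query on which the agent fails at $a$. Since the two models respond differently, at least one takes the step, so the initial state satisfies $M$'s precondition for $a$. By $(*)$, it satisfies all resolved precondition literals of $a$ in $T$. The literal on which the agent failed thus belongs to a pending tuple, and (U1) applies. ∎
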